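# ON POLICY OPTIMIZATION WITH AND WITHOUT REGENERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a parameterized policy can be optimized from one sample path of length $T$ of an average cost Markov decision process with Polish state and action spaces. We assume uniform geometric ergodicity and moment bounds, with known constants, and a smooth actor whose $n$ parameters range over a cube. For fixed $n$, the minimax error is of order $\sqrt{\log T/T}$ for estimating the gradient, $\log T/T$ for minimizing a strongly convex average cost, and $(\log T)^{n/4}/\sqrt T$ for finding the globally best policy in the family with no convexity at all. If the actor's scores have light tails, the minimax regret is of order $\sqrt T(\log T)^{n/4}$. All the logarithms disappear when the process has a known regeneration state. We also exhibit a complete metric space of models in which every gradient estimator misses the rate $1/\sqrt T$ on a generic model. The results concern sample size, not computation.

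## 1. Introduction

When a Markov decision process (MDP) is too large to be solved, one often chooses a family of policies with a few parameters and tunes them along a trajectory. Konda and Tsitsiklis [10] developed a theory of such methods for general state spaces, in which a critic supplies the actor with an approximate gradient of the average cost. Their guarantees take two forms.

(a) If the process keeps returning to a known state, a TD(1) critic can restart its eligibility trace there. The gradient then tends to zero along a subsequence.

(b) If the process is only geometrically ergodic, a TD($\lambda$) critic discounts its trace, and an error of order $1-\lambda$ remains.

This leaves open how fast the parameters can be learned, and whether the best policy in the family can be reached at a comparable speed. It also leaves open whether the regeneration state in (a) is more than a convenience. Ergodic chains can be made regenerative by splitting, but this uses the transition kernel, which a learning algorithm does not have.

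We answer these questions for a smooth actor with a fixed number $n$ of parameters in a cube, under the ergodicity and moment conditions used in [10]. The minimax orders after $T$ transitions are as follows.

| Criterion | Geometric ergodicity only | Known regeneration state |
|---|---|---|
| Error in the gradient | $\sqrt{\log T/T}$ | $1/\sqrt T$ |
| Excess average cost, strongly convex case | $\log T/T$ | $1/T$ |
| Excess average cost over the best policy in the family, general case | $(\log T)^{n/4}/\sqrt T$ | $1/\sqrt T$ |
| Regret against that policy, light-tailed scores | $\sqrt T(\log T)^{n/4}$ | $\sqrt T$ |

Each entry is achieved on every model that satisfies the assumptions (Theorem 3.1). Each is matched, up to a constant, by a worst-case lower bound for all algorithms (Theorem 6.1 and Example 6.4). The first two entries on the right are classical.

Two conclusions follow. First, global optimization has the same power of $T$ as estimation of a mean. This needs no approximation property of the value function and no condition excluding local minima. Second, no critic, however rich its features, can replace a regeneration state. For the gradient this is true even in the sense of Baire category (Theorem 6.2), so it is not an artifact of a worst case that changes with $T$. Our constants depend on $n$, and our global algorithm minimizes a known nonconvex function, so we make no claim of computational efficiency.

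One observation explains both sides of the table. Without regeneration, the last $\ell\asymp\log T$ actions can affect the present cost at the accuracy of interest. Over $\ell$ steps, parameters within distance $\ell^{-1/2}$ produce comparable trajectories and can be evaluated from the same data. The family therefore behaves like a bandit with $\ell^{n/2}$ arms. For the converse, we hide a clock in the state, which rarely rings and then charges a cost depending on the last $\ell$ actions.

Likelihood ratio gradients for regenerative processes are due to Glynn [8], and the tradeoff between bias and variance without regeneration is studied in [4, 13]. Recent regret bounds for parameterized average cost problems [3, 6, 7] reach order $\sqrt T$ up to logarithms, but add a term linear in $T$ that reflects an approximation error. Guarantees relative to the best policy in a class are known for finite classes [2], under gradient dominance [18], and for episodic problems through importance sampling [15]. The last of these is closest to our global algorithm. The lower bounds of [14] concern black-box feedback, whereas our algorithms see the whole trajectory.

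The closest lower bound is that of Hu and Wager [9], for off-policy evaluation of one policy in a partially observed process. They also use importance weights over a recent window. Hiding a latent state behind random names is a known device in reinforcement learning [11, 17]. In statistics, Ritov and Bickel [16] showed that a finite information bound need not be attainable, and the rate $\sqrt{\log T/T}$ is familiar from the estimation of analytic spectral densities [5]. We are not aware of earlier matching bounds for the left column.

Section 2 gives the model. Section 3 describes the algorithms and states the upper bounds, which are proved in Sections 4 and 5. Section 6 contains the lower bounds. The Appendix proves the hiding result used there.

## 2. Markov decision processes and parameterized families of policies

Consider an MDP with Polish state and action spaces $\mathbb X$ and $\mathbb U$, transition kernel $p(dy|x,u)$, and one-stage cost $c(x,u)$. The *actor* is a family of positive densities $\mu_\theta(u|x)$ with respect to a fixed measure on $\mathbb U$. It is twice continuously differentiable in $\theta\in\Theta=[-\frac12,\frac12]^n$. Let

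$$\psi_\theta=\nabla\ln\mu_\theta,\qquad q(x,u)=\max_{\theta\in\Theta}\big(|\psi_\theta(x,u)|+|\nabla\psi_\theta(x,u)|\big).$$

We write $\mathbf E_{\theta,x}$ for expectation under the policy $\theta$ from the state $x$, and $P_\theta$ for the kernel of the state process $\{X_k\}$. For a signed measure $\sigma$, $\|\sigma\|$ is the total mass of $|\sigma|$. A prime denotes transposition.

**Assumption 2.1** (Ergodicity and moments). *There are a measurable function $L\ge1$ and constants $\rho\in(0,1)$, $K$, and $K_d$, $d\ge 1$, such that $L(X_0)\le K$ and the following hold for all $\theta$ and $x$.*

*(a) $P_\theta L(x)\le\rho L(x)+K$.*

*(b) $P_\theta$ has an invariant probability $\pi_\theta$, and $\|P_\theta^k(x,\cdot)-\pi_\theta\|\le K\rho^kL(x)$ for all $k$.*

*(c) $\mathbf E_{\theta,x}\big[|c(x,U_0)|^d+q(x,U_0)^d\big]\le K_dL(x)$ for all $d\ge1$.*

Part (a) is the drift condition of [10], and part (b) is the uniform convergence used there in Lemma 4.3(e). Part (c) is the growth condition defining the class $\mathcal D$ of [10]. Costs and scores may be unbounded. The next two assumptions are in force only when mentioned.

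**Assumption 2.2** (Regeneration). *There is a known state $x^*$ such that $P_\theta L(x)\le\rho L(x)$ for all $\theta$ and all $x\ne x^*$.*

**Assumption 2.3** (Light-tailed scores). *For all $\theta$ and $x$, $\mathbf E_{\theta,x}[\exp(q(x,U_0)/K)]\le K$.*

Assumption 2.2 is the first half of Assumption 4.9 of [10]. Assumption 2.3 is needed only for regret. It holds for softmax policies with bounded features, and for linear Gaussian policies with bounded features and fixed covariance.

Let $\bar c_\theta(x)=\mathbf E_{\theta,x}[c(x,U_0)]$. The average cost is $\bar\alpha(\theta)=\pi_\theta(\bar c_\theta)$, and $\alpha^*=\min_\Theta\bar\alpha$. Parts (a) and (b) give $\pi_\theta(L)\le K/(1-\rho)$, so $|\bar\alpha|\le A:=K_1K/(1-\rho)$.

An algorithm knows the actor, the constants above, and $T$. It chooses actions along a single path of $T$ transitions and observes the states and costs. The *excess cost* of its output $\hat\theta\in\Theta$ is $\mathbf E[\bar\alpha(\hat\theta)]-\alpha^*$. Its *regret* is

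$$\mathbf E\sum_{k<T}c(X_k,U_k)-T\alpha^*.$$

Through Section 5, $C,C_0,C_1,\dots$ denote constants depending only on $n$ and the constants in the assumptions. The value of $C$ may change from line to line.

## 3. Algorithms

The path is divided into *episodes*, during each of which the parameter is constant. An episode yields a cost $Y$ and a count $N$. There are two variants, each with its own scale $\ell$.

*Block episodes.* Let $\ell=\lceil C_0\log T\rceil$. An episode has $2\ell$ transitions, $Y$ is the total cost of the last $\ell$, and $N=\ell$.

*Regenerative episodes.* Under Assumption 2.2, let $\ell=1$. An episode lasts until the next visit to $x^*$, $Y$ is its total cost, and $N$ is its length. Before the first episode, we follow any fixed policy in the family until $x^*$ is reached.

In both cases let

$$\Lambda_\theta=\prod_k\mu_\theta(U_k|X_k),\qquad S_\theta=\nabla\ln\Lambda_\theta=\sum_k\psi_\theta(X_k,U_k),$$

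where $k$ runs over the whole episode.

### 3.1. Gradient algorithms

Run two consecutive episodes at $\theta$, and mark quantities from the first with a minus sign. Put

$$G=S_\theta\,(YN^--Y^-N)/\ell^2,\qquad D=NN^-/\ell^2\ge1.$$

We use $M=\lfloor T/(C_2\ell)\rfloor$ such pairs. To estimate $\nabla\bar\alpha(\theta)$, hold $\theta$ fixed and return $\hat g=\sum_iG_i/\sum_iD_i$.

To minimize a strongly convex $\bar\alpha$, run the $i$th pair at $\theta_i$, where $\theta_1=0$ and

$$\theta_{i+1}=\Pi_\Theta(\theta_i-\beta_iG_i),\qquad\beta_i=2K/(i+1).$$

Here $\Pi_\Theta$ is Euclidean projection. As in [12], return the average of the $\theta_i$ with weights proportional to $i$. If the $M$ pairs are not finished by time $T$, either algorithm returns $0$.

### 3.2. A global algorithm

Divide $\Theta$ into closed cubes $Q_1,\dots,Q_J$, called *cells*, of side $a=1/\lceil C_1\sqrt\ell\rceil$, where $C_1\ge1$. Then $J\le C\ell^{n/2}$.

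Each cell has its own sequence of *phases* $m=0,1,\dots$. Phase $m$ consists of one discarded episode followed by $M_m=2^m\ell$ recorded episodes. Put $t_m=\ell M_m$. Each phase has a *nominal parameter* in the cell, which for phase $0$ is the center.

In the *greedy* variant, all episodes of the phase use the nominal parameter. In the *exploring* variant, each episode uses an independent uniform point of the cell. Let $\bar\Lambda$ be the average of $\Lambda_\theta$ under this choice of parameter, and let $w_\theta=\Lambda_\theta/\bar\Lambda$.

*Critic.* After phase $m$ of cell $j$, the critic uses the recorded episodes of that phase to form

$$\hat\alpha_{j,m}(\theta)=\frac{\sum_iw_{\theta,i}Y_i}{\sum_iw_{\theta,i}N_i},\qquad\theta\in Q_j,$$

truncated to $[-A,A]$. Weights with a mixture in the denominator come from [19]. Like the features in [10], they are determined by the actor alone. This critic evaluates a whole cell of policies and does not learn a value function.

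*Actor.* Let $\theta_{j,m}$ minimize $\hat\alpha_{j,m}$ over $Q_j$. It becomes the nominal parameter for the next phase of that cell. The cell receives the index

$$\hat\alpha_{j,m}(\theta_{j,m})-b_m,\qquad b_m=t_*^{1/4}t_m^{-3/4},\qquad t_*=T/J.$$

The actor runs phase $0$ in every cell. Afterwards, it always runs the next phase of a cell with least index. At time $T$ it returns the nominal parameter of a uniformly chosen time $k<T$. Scaling the bonus by $T/J$ to avoid a union bound over cells is an idea from [1].

**Theorem 3.1.** *Let Assumption 2.1 hold. Use block episodes, so that $\ell\asymp\log T$, or, if Assumption 2.2 holds, regenerative episodes, so that $\ell=1$. For suitable $C_0,C_1,C_2$ and all $T\ge2$, the following hold.*

*(a) For each $\theta$, $\mathbf E|\hat g-\nabla\bar\alpha(\theta)|\le C\sqrt{\ell/T}$.*

*(b) If $\bar\alpha$ is strongly convex with modulus $1/K$, the gradient algorithm has excess cost at most $C\ell/T$.*

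*(c) The exploring global algorithm has excess cost at most $C\ell^{n/4}/\sqrt T$.*

*(d) Under Assumption 2.3, the greedy global algorithm has regret at most $C\ell^{n/4}\sqrt T$.*

In the proofs we may assume that $T$ is large.

## 4. Convergence of the critic

Suppose the parameters are chosen in any non-anticipative way. The drift condition gives $\mathbf E[L(X_k)\mid X_0=x]\le\rho^kL(x)+C$. In particular,

$$\mathbf E[L(X_k)]\le C,\qquad\mathbf E[L^*]\le CT,\quad\text{where }L^*=\max_{k\le T}L(X_k).\tag{4.1}$$

We will also use the likelihood ratio formula. Let $F$ be a function of a path segment of fixed length, or of a regenerative episode. Suppose that $\mathbf E_{\theta,x}[|F|(1+|S_\theta|^2+|\nabla S_\theta|)]\le B$ for all $\theta$. Then

$$\nabla\mathbf E_{\theta,x}[F]=\mathbf E_{\theta,x}[FS_\theta],\quad\text{and this gradient is $B$-Lipschitz.}\tag{4.2}$$

This follows from Taylor's formula for $\Lambda_\theta$ and Fubini's theorem, since $\nabla^2\Lambda_\theta=\Lambda_\theta(S_\theta S_\theta'+\nabla S_\theta)$. Taking $F=1$ shows that the scores are martingale differences.

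**Lemma 4.1.** *Let $\bar\alpha_k(\theta,x)=\mathbf E_{\theta,x}[c(X_k,U_k)]$. The function $\bar\alpha$ is continuously differentiable, with $|\nabla\bar\alpha|\le C$. For each $d\ge1$ there are $C(d)$ and $\rho_d<1$ such that*

$$|\bar\alpha_k(\theta,x)-\bar\alpha(\theta)|+|\nabla\bar\alpha_k(\theta,x)-\nabla\bar\alpha(\theta)|\le C(d)\rho_d^kL(x)^{1/d}.$$

*Proof.* Constants here may depend on $d$. Let $\sigma=P^k_\theta(x,\cdot)-\pi_\theta$. We have $|\bar c_\theta|\le CL^{1/(2d)}$, $|\sigma|(L)\le CL(x)$, and $\|\sigma\|\le2$. By Hölder's inequality,

$$|\bar\alpha_k-\bar\alpha|\le C\big(|\sigma|(L)\big)^{1/(2d)}\|\sigma\|^{1-1/(2d)}\le C\rho^{k/(2d)}L(x)^{1/d}.$$

By (4.2) and Hölder's inequality, $\nabla\bar\alpha_k$ has Lipschitz constant $C(k+1)^2L(x)^{1/d}$. Compare each partial derivative of $\bar\alpha_{k+1}-\bar\alpha_k$ with a difference quotient of step $\rho^{k/(4d)}/2$ inside $\Theta$. This gives

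$$|\nabla\bar\alpha_{k+1}-\nabla\bar\alpha_k|\le C(k+1)^2\rho^{k/(4d)}L(x)^{1/d}.$$

The gradients therefore converge uniformly at a geometric rate, and their limit is $\nabla\bar\alpha$. Taking $k=0$ and $x=X_0$ bounds it. □

Fix $r=n+3$, and choose $C_0$ so that $\max(\rho,\rho_r)^\ell\le1/T$ for block episodes.

By the lemma, $V_\theta(x)=\sum_k(\bar\alpha_k(\theta,x)-\bar\alpha(\theta))$ satisfies $|V_\theta|\le C(d)L^{1/d}$ for every $d$. It solves the Poisson equation, so

$$c(X_k,U_k)-\bar\alpha(\theta)+V_\theta(X_{k+1})-V_\theta(X_k)\tag{4.3}$$

has conditional mean zero whenever $\theta$ is used at time $k$.

For an episode, define

$$e_\theta=\frac{Y-\bar\alpha(\theta)N}{\sqrt\ell},\qquad\xi_\theta=1+|e_\theta|+\frac N\ell+\frac{|S_\theta|}{\sqrt\ell}+\frac1\ell\sum_kq(X_k,U_k).$$

In the next three lemmas, $x$ is the starting state, which is $x^*$ for regenerative episodes.

**Lemma 4.2.** *For every $d\ge2$, $\mathbf E_{\theta,x}[\xi_\theta^d]\le C(d)L(x)$. Moreover,*

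$$|\mathbf E_{\theta,x}[e_\theta]|\le C\sqrt\ell\,L(x)^{1/r}/T.$$

*Proof.* Consider a block episode. By (4.3), $\sqrt\ell e_\theta$ is a sum of $\ell$ martingale differences and two values of $V_\theta$. Each has $d$th moment at most $C(d)L(x)$. Burkholder's inequality bounds $e_\theta$, and likewise $S_\theta/\sqrt\ell$. Minkowski's inequality bounds the last term of $\xi_\theta$. The second assertion follows from Lemma 4.1.

Now let Assumption 2.2 hold. Integrating the drift inequality gives $(1-\rho)\pi_\theta(L)\le K\pi_\theta(\{x^*\})$, and hence $L(x^*)\le K/(1-\rho)$. If $\tau$ is the first positive time at $x^*$, induction gives

$$\mathbf E_{\theta,y}[L(X_k);\tau>k]\le C\rho^kL(y)\quad\text{for all }y.\tag{4.4}$$

Minkowski's inequality and Assumption 2.1(c) then bound every moment of $\sum_{k<\tau}(1+|c|+q)(X_k,U_k)$. Finally, $\mathbf E_{\theta,x^*}[e_\theta]=0$ by the renewal reward formula. □

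**Lemma 4.3.** *For a pair of episodes run at $\theta$,*

$$\mathbf E_{\theta,x}[|G|^2+D^2]\le CL(x),\qquad\big|\mathbf E_{\theta,x}[G-D\nabla\bar\alpha(\theta)]\big|\le CL(x)^{1/2}/T.$$

*For regenerative episodes the second expectation is zero.*

*Proof.* We have $G=S_\theta(e_\theta N^--e_\theta^-N)/\ell^{3/2}$. Thus $|G|+D\le3\xi_\theta^2\xi_\theta^-$, which proves the first bound.

For blocks, $D=1$. Let $y$ be the state at the end of the first episode. By (4.2), the mean of $G$ given that episode is $\ell^{-1}\sum_{k=\ell}^{2\ell-1}\nabla\bar\alpha_k(\theta,y)$, and Lemma 4.1 applies.

Regenerative episodes are independent and satisfy $\mathbf E Y=\bar\alpha\,\mathbf EN$. Hence

$$\mathbf EG=\mathbf EN\,\nabla\mathbf EY-\mathbf EY\,\nabla\mathbf EN=(\mathbf EN)^2\nabla\bar\alpha=\mathbf ED\,\nabla\bar\alpha.\qquad\square$$

**Lemma 4.4.** *Consider an episode in a cell $Q$, either in the exploring variant or, under Assumption 2.3, in the greedy variant. If $C_1$ is large enough, then for all $\theta\in Q$,*

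$$\mathbf E[(w_\theta\xi_\theta^2)^{2r}]\le CL(x).$$

*Proof.* A change of measure gives $\mathbf E[w_\theta F]=\mathbf E_{\theta,x}[F]$. By the Cauchy–Schwarz inequality and Lemma 4.2, it suffices to show that $\mathbf E_{\theta,x}[w_\theta^{4r}]\le CL(x)$.

In the exploring variant, Taylor's formula gives

$$\ln(\Lambda_{\bar\theta}/\Lambda_\theta)\ge-\xi_\theta\sqrt\ell\,|\bar\theta-\theta|-\tfrac12\xi_\theta\ell\,|\bar\theta-\theta|^2.$$

The right side is at least $-3/2$ when $|\bar\theta-\theta|\le a/\xi_\theta$. Such points fill a fraction at least $\xi_\theta^{-n}/C$ of $Q$. Thus $w_\theta\le C\xi_\theta^n$, and Lemma 4.2 applies.

In the greedy variant, let $\bar\theta$ be the nominal parameter and $h=|\bar\theta-\theta|\le a\sqrt n$. The one-step variable $z=\ln(\mu_\theta/\mu_{\bar\theta})$ satisfies $|z|\le hq$. Its mean under $\mu_\theta$ is at most $Ch^2$ at every state, by Taylor's formula and Assumption 2.3. Use $e^v\le1+v+v^2e^{|v|}$. Once $C_1$ is large enough that $8rh\le1/(2K)$, we obtain

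$$\mathbf E_{\theta,y}[e^{8rz}]\le e^{C_3h^2}\quad\text{for all }y,$$

with $C_3$ independent of $C_1$. Let $\tau$ be the episode length. Optional stopping gives $\mathbf E_{\theta,x}[w_\theta^{8r}e^{-C_3h^2\tau}]\le1$, and so

$$\mathbf E_{\theta,x}[w_\theta^{4r}]\le\big(\mathbf E_{\theta,x}[e^{C_3h^2\tau}]\big)^{1/2}.$$

For blocks, $h^2\tau\le2n$. For regenerative episodes, (4.4) bounds the right side when $C_1$ is large. □

Let $\epsilon_{j,m}=\sup_{Q_j}|\hat\alpha_{j,m}-\bar\alpha|$ if phase $(j,m)$ starts before time $T$, and let $\epsilon_{j,m}=0$ otherwise. For the analysis only, we allow the last phase to finish.

**Theorem 4.5.** *Under the conditions of Lemma 4.4, suppose that phase $(j,m)$ starts before time $T$, at the state $x$. Conditionally on the history at that time,*

$$\mathbf E[\epsilon_{j,m}^r]\le Ct_m^{-r/2}\big(1+L(x)/T\big).$$

*Proof.* Write $M=M_m$, $Q=Q_j$, and $B=1+L(x)/T$. The preceding phase of the cell, if any, has finished, so $\ell\le M\le2T$. Because of the discarded episode, the starting state $x_i$ of each recorded episode satisfies $\mathbf E[L(x_i)]\le CB$.

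Let $F_i(\theta)$ be either $w_{\theta,i}e_{\theta,i}$ or $w_{\theta,i}$. Since $\nabla w_\theta=w_\theta S_\theta$, $\nabla e_\theta=-N\nabla\bar\alpha/\sqrt\ell$, and $a\sqrt\ell\le1$,

$$|F_i|+a|\nabla F_i|\le Cw_{\theta,i}\xi_{\theta,i}^2.$$

Let $d\in\{r,2r\}$, so that $d>n$. By Lemma 4.4, $F_i$ is an integrable random element of the Sobolev space $W^{1,d}(Q)$. Conditional expectation therefore commutes with its weak gradient and with evaluation at a point.

Let $\tilde F$ be the average of the $F_i$, each centered at its mean given the history before episode $i$. Morrey's inequality, followed by Burkholder's inequality at almost every $\theta$, gives

$$\mathbf E\sup_Q|\tilde F|^d\le\frac C{a^n}\int_Q\mathbf E\big[|\tilde F|^d+a^d|\nabla\tilde F|^d\big]\,d\theta\le CBM^{-d/2}.$$

The conditional mean of $w_{\theta,i}$ is $1$. That of $w_{\theta,i}e_{\theta,i}$ is $\mathbf E_{\theta,x_i}[e_\theta]$, which by Lemma 4.2 is at most $CM^{-1/2}L(x_i)^{1/r}$ in absolute value. Consequently,

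$$\mathbf E\sup_Q\Big|\frac1M\sum_iw_{\theta,i}e_{\theta,i}\Big|^r\le CBM^{-r/2},\qquad\mathbf P\Big(\inf_Q\frac1M\sum_iw_{\theta,i}<\frac12\Big)\le CBM^{-r}.$$

Outside the last event, $N_i\ge\ell$ implies

$$|\hat\alpha_{j,m}(\theta)-\bar\alpha(\theta)|\le\frac2{\sqrt\ell}\Big|\frac1M\sum_iw_{\theta,i}e_{\theta,i}\Big|.$$

On that event the error is at most $2A$. Since $M^{-r}\le(\ell M)^{-r/2}$, the result follows. □

## 5. Convergence of the actor

*Proof of Theorem 3.1(a) and (b).* Choose $C_2$ so that a pair of episodes has conditional expected length at most $C_2\ell/4$. Block episodes then finish in time. Regenerative episodes fail to do so with probability at most $C/T$, by (4.4) and Chebyshev's inequality. This event adds at most $C/T$ to either error.

Since $\sum_iD_i\ge M$, Lemma 4.3, (4.1), and orthogonality of martingale differences give

$$\mathbf E\Big|\frac{\sum_iG_i}{\sum_iD_i}-\nabla\bar\alpha\Big|^2\le\frac1{M^2}\mathbf E\Big|\sum_i(G_i-D_i\nabla\bar\alpha)\Big|^2\le\frac CM.$$

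This proves (a).

For (b), let $\theta^*$ be the minimizer, $v_i=\mathbf E|\theta_i-\theta^*|^2$, and $g_i=\mathbf E[\bar\alpha(\theta_i)]-\alpha^*$. Strong convexity gives

$$\nabla\bar\alpha(\theta)'(\theta-\theta^*)\ge\bar\alpha(\theta)-\alpha^*+|\theta-\theta^*|^2/(2K)\ge0.$$

Using $D_i\ge1$, Lemma 4.3, and $1/T\le C\beta_i$, we obtain

$$v_{i+1}\le v_i-2\beta_i\big(g_i+v_i/(2K)\big)+C\beta_i^2.$$

It follows that

$$ig_i\le\frac{i(i-1)v_i-i(i+1)v_{i+1}}{4K}+C.$$

Summing gives $\sum_{i\le M}ig_i\le CM$. By convexity, the weighted average has excess cost at most $C/M$. □

*Proof of Theorem 3.1(c) and (d).* Let cell $j^*$ contain a minimizer of $\bar\alpha$, and put $\Delta=\sup_m(\epsilon_{j^*,m}-b_m)^+$. The index of this cell never exceeds $\alpha^*+\Delta$. Thus, whenever the actor starts phase $(j,m+1)$,

$$\bar\alpha(\theta_{j,m})-\alpha^*\le\Delta+b_m+\epsilon_{j,m}.\tag{5.1}$$

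By Theorem 4.5 and (4.1), $\mathbf E[\epsilon_{j,m}^r]\le Ct_m^{-r/2}$. Use $(\epsilon-b)^+\le\epsilon^r/b^{r-1}$ when $t_m\le t_*$, and $(\epsilon-b)^+\le\epsilon$ otherwise. Since $r\ge4$ and the $t_m$ double,

$$\mathbf E\Delta\le Ct_*^{-1/2}\sum_{t_m\le t_*}(t_m/t_*)^{(r-3)/4}+C\sum_{t_m>t_*}t_m^{-1/2}\le Ct_*^{-1/2}.\tag{5.2}$$

Let $\sum^\circ$ denote summation over phases that start before $T$. A completed phase uses at least $t_m$ transitions, so $\sum^\circ t_m\le3T$. Sum the geometric series within each cell, and use concavity across cells. For $s\in\{1/4,1/2\}$ this gives, on every path,

$$\textstyle\sum^\circ t_m^s\le CJt_*^s.$$

In particular, $\sum^\circ t_mb_m\le C\sqrt{JT}$. Conditioning at the start of each phase in Theorem 4.5 also gives

$$\textstyle\mathbf E\sum^\circ t_m\epsilon_{j,m}\le C\,\mathbf E\big[(1+L^*/T)\sum^\circ t_m^{1/2}\big]\le C\sqrt{JT}.$$

Let $\tilde\theta_k$ be the nominal parameter at time $k$. It is known when its phase starts, and phase $m$ has conditional expected length at most $Ct_m$. The phases numbered $0$, together with the initial wait for $x^*$ if there is one, take expected time at most $CJ\ell^2\le C\sqrt{JT}$. Multiplying (5.1) by $t_{m+1}=2t_m$ and using the bounds above, we get

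$$\mathbf E\sum_{k<T}\big(\bar\alpha(\tilde\theta_k)-\alpha^*\big)\le C\sqrt{JT}\le C\ell^{n/4}\sqrt T.\tag{5.3}$$

Division by $T$ proves (c).

In the greedy variant, $\tilde\theta_k$ is the parameter actually used. By (4.3), the regret differs from the left side of (5.3) by the expectation of a sum that telescopes within each phase. There are at most $CJ\log T$ phases, and each leaves two terms bounded by $C(L^*)^{1/4}$. By (4.1), their total expectation is at most $CJT^{1/4}\log T\le C\sqrt T$. This proves (d). □

## 6. Lower bounds

### 6.1. Neighborhoods of a finite model

Fix a *base model* with finite state space $\mathbb X^0$, finite action space, transition probabilities $p(y|x,u)\ge p_0>0$, a cost, and an actor. Denote its average cost by $\bar\alpha^0$. Fix an interior point $\theta_0$ of $\Theta$. We assume throughout that $\psi_{\theta_0}$ is not identically zero and that $\bar c_{\theta_0}$ is not constant.

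Enlarge the state space to $\mathbb X=\mathbb X^0\times\{0,1\}^{\mathbb N}$. The cost and the actor ignore the added bits. Let $\bar p$ be the kernel that moves the first coordinate according to $p$ and draws fresh fair bits.

A kernel has *finite resolution* if, for some $\kappa$, it ignores all current bits after the first $\kappa$ and draws all new bits after the first $\kappa$ as independent fair coins. Dropping those bits leaves a finite MDP.

Measure the distance between kernels by $\sup_{x,u}\|p_1(\cdot|x,u)-p_2(\cdot|x,u)\|$. For $0<\varepsilon\le p_0$, let $\mathcal K$ be the closure of the set of finite-resolution kernels at distance less than $\varepsilon$ from $\bar p$. This is a complete metric space. Every kernel in it has Dobrushin contraction coefficient at most $1-p_0$. Thus Assumptions 2.1 and 2.3 hold on $\mathcal K$ with $L\equiv1$ and common constants.

Algorithms may now know the base model and $\varepsilon$, and may choose actions by any non-anticipative rule. In this section, constants $C$ and $\delta>0$ may depend on the base model, $\theta_0$, $\varepsilon$, and $K$.

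**Theorem 6.1.** *There is $\delta>0$ such that, for all large $T$ and every algorithm, each of the following bounds holds for some kernel in $\mathcal K$ and some initial state.*

*(a) The gradient estimate satisfies $\mathbf E|\hat g-\nabla\bar\alpha(\theta_0)|\ge\delta\sqrt{\log T/T}$.*

*(b) Suppose that $\bar\alpha^0$ is minimized at $\theta_0$ and that $\nabla^2\bar\alpha^0\succ I/K$ on $\Theta$. Then the excess cost is at least $\delta\log T/T$, for a kernel whose average cost is strongly convex with modulus $1/K$.*

*(c) Suppose that $p(y|x,u)=\lambda(y)$, that $c$ depends only on the state, and that the Fisher matrix $\sum_{x,u}\lambda(x)\mu_{\theta_0}(u|x)\psi_{\theta_0}\psi_{\theta_0}'$ is nonsingular. Then the excess cost is at least $\delta(\log T)^{n/4}/\sqrt T$.*

*(d) Under the conditions of (c), the regret is at least $\delta\sqrt T(\log T)^{n/4}$.*

The next result concerns kernels that do not change with $T$. Recall that a set is *meager* if it is a countable union of nowhere dense sets. By Baire's theorem, the complement of a meager subset of $\mathcal K$ is dense.

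**Theorem 6.2.** *Let $\hat g_T$ be any sequence of estimators, and let $a_T=o(\sqrt{\log T/T})$. The kernels for which*

$$\sup_x\mathbf E\big[|\hat g_T-\nabla\bar\alpha(\theta_0)|\bigm|X_0=x\big]=O(a_T)$$

*form a meager subset of $\mathcal K$.*

In particular, the exact identity in Lemma 4.3 has no general counterpart without regeneration.

**Corollary 6.3.** *Consider any procedure that uses a random number $\tau$ of transitions and returns $(G,D)$ with $D\ge1$. The kernels for which*

$$\mathbf E_x[G-D\nabla\bar\alpha(\theta_0)]=0\ \text{ for all }x,\qquad\sup_x\mathbf E_x[|G|^2+D^2+\tau^2]<\infty$$

*form a meager subset of $\mathcal K$.*

### 6.2. A hidden clock

Let $V_\theta$ solve the Poisson equation of the base model. Since $\bar c_{\theta_0}$ is not constant, neither is $V_{\theta_0}$. Define

$$\varphi(x,u,y)=\frac{V_{\theta_0}(y)-\sum_zp(z|x,u)V_{\theta_0}(z)}{\max V_{\theta_0}-\min V_{\theta_0}},\qquad s_\theta(x,u)=\sum_yp(y|x,u)\varphi(x,u,y)V_\theta(y).$$

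Then $|\varphi|\le1$ and $\sum_yp\varphi=0$. Also $s_{\theta_0}>0$ everywhere, since it is a positive multiple of a conditional variance. Put

$$\gamma=\varepsilon/8,\qquad\ell=\Big\lfloor\frac{\log T}{4\log(1/\gamma)}\Big\rfloor,\qquad\eta=(1-\gamma)\gamma^\ell\ge\tfrac12T^{-1/4}.$$

Let $B_0,B_1,\dots$ be independent coins with success probability $\gamma$. A clock starts at $Z_0=0$. It moves to $Z_{k+1}=\min(Z_k+1,\ell+1)$ if $B_k$ succeeds, and to $0$ otherwise. It *rings* at time $k$ if $Z_k=\ell$. Rings are more than $\ell$ steps apart and have stationary probability $\eta$.

From now on $X_k$ denotes the coordinate in $\mathbb X^0$. Let $W_k$ be the list of state-action pairs at times $k-\ell,\dots,k-1$. Given a function $f$ of such lists, with $\|f\|_\infty<\varepsilon/2$, draw $X_{k+1}$, independently of $B_k$, from

$$p(y|X_k,U_k)\big[1+\mathbf 1\{Z_k=\ell\}f(W_k)\varphi(X_k,U_k,y)\big].\tag{6.1}$$

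This becomes a finite MDP when we attach a *label* to the state. The label records $Z_k$ and, if $Z_k\le\ell$, the last $Z_k$ state-action pairs. Let $\bar\alpha^f$ be its average cost.

Fix an algorithm. Let $\mathbf P^f$ be the law of its observations and output when it controls (6.1), does not see the label, and receives independent fair bits as the remainder of the state. By Lemma A.1, this experiment is approximated arbitrarily well by a mixture of fully observed models in $\mathcal K$, all with average cost $\bar\alpha^f$. It is therefore enough to prove lower bounds under the laws $\mathbf P^f$.

**Lemma 6.4a** (Information). *Let $\zeta_k$ be the probability of a ring at time $k$, given the observations through $(X_k,U_k)$. Then $\zeta_k\le6\eta$, and*

$$\tfrac12\|\mathbf P^f-\mathbf P^0\|\le5\eta\Big(\sum_{\ell\le k<T}\mathbf E^0[f(W_k)^2]\Big)^{1/2}.$$

*Proof.* There is no ring before time $\ell$, so let $k\ge\ell$. Include the algorithm's randomization among the observations. Their likelihood depends on the coins only through the factors $1+f\varphi$ at rings before time $k$.

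Fix the coins with index less than $k-\ell$. They determine the rings through time $k-\ell$. At most one further ring occurs before time $k$, and its factor lies in $[1/2,3/2]$. Thus the remaining coins change the likelihood by a ratio of at most $3$. The posterior probability that $B_{k-\ell},\dots,B_{k-1}$ all succeed is therefore at most $3\gamma^\ell\le6\eta$.

Given the observations, $X_{k+1}$ has law $p\,(1+\zeta_kf(W_k)\varphi)$. Use $-\ln(1+v)\le-v+v^2$ for $|v|\le1/2$. By the chain rule, the relative entropy of $\mathbf P^0$ with respect to $\mathbf P^f$ is at most $36\eta^2\sum_k\mathbf E^0[f(W_k)^2]$. Pinsker's inequality completes the proof. □

**Lemma 6.4b** (Average cost). *Let $\vartheta_\theta$ be the stationary law of $X_k$ in the labeled MDP. Its first two derivatives in $\theta$ have norm at most $C$, uniformly in $\ell$ and $f$. Moreover,*

$$\bar\alpha^f(\theta)-\bar\alpha^0(\theta)=\eta\,\mathbf E_{\theta,\vartheta_\theta}\big[f(W_\ell)s_\theta(X_\ell,U_\ell)\big],\tag{6.2}$$

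*where the expectation is taken in the base model, started from $\vartheta_\theta$.*

*Proof.* Let $P$ and $\pi$ be the transition matrix and stationary law of the labeled chain. Any fixed state with $Z=0$ is reached in one step with probability at least $p_0/4$. Hence $\|\sigma\|\le(4/p_0)\|\sigma(I-P)\|$ for every signed measure $\sigma$ of total mass zero. The first two derivatives of $P$ have bounded absolute row sums. Differentiating $\pi(I-P)=0$ twice proves the first assertion.

Now take stationary expectations, under the labeled chain, in the Poisson equation of the base model. This gives

$$\bar\alpha^f-\bar\alpha^0=\mathbf E\big[\mathbf 1\{Z_k=\ell\}f(W_k)s_\theta(X_k,U_k)\big].$$

A ring at time $k$ means that $B_{k-\ell-1}$ fails and the next $\ell$ coins succeed. This event is independent of $X_{k-\ell}$. On it, the transitions from time $k-\ell$ to time $k$ follow the base kernel. This proves (6.2). □

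### 6.3. Proofs of the lower bounds

*Proof of Theorem 6.1(a) and (b).* Choose a component $\psi^i_{\theta_0}$ that is not identically zero. Let $S$ be its sum over the list $W$, and take

$$f=t\operatorname{sign}S,\qquad t=1/(20\eta\sqrt T).$$

Since $t\to0$, this is admissible for large $T$. By Lemma 6.4a, $\frac12\|\mathbf P^f-\mathbf P^0\|\le1/4$.

Differentiate (6.2) at $\theta_0$. The derivatives of $\vartheta_\theta$, of $s_\theta$, and of the probability of $U_\ell$ contribute $O(\eta t)$. Therefore

$$\partial_i(\bar\alpha^f-\bar\alpha^0)(\theta_0)=\eta t\,\Big(\mathbf E\big[|S|s_{\theta_0}(X_\ell,U_\ell)\big]+O(1)\Big).$$

Here $S$ is a sum of $\ell$ bounded martingale differences. After time $0$, every state has probability at least $p_0$. Thus $\mathbf ES^2\ge\delta\ell$ and $\mathbf ES^4\le C\ell^2$. By Hölder's inequality,

$$\mathbf E|S|\ge(\mathbf ES^2)^{3/2}(\mathbf ES^4)^{-1/2}\ge\delta\sqrt\ell.$$

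The two gradients at $\theta_0$ are therefore at least $\delta\sqrt{\ell/T}$ apart. The probabilities of estimating them with an error of at least half their distance sum to at least $3/4$. This proves (a).

For (b), formula (6.2) also gives $|\nabla^2(\bar\alpha^f-\bar\alpha^0)|\le C\eta t\ell^2\to0$, uniformly on $\Theta$. For large $T$, both functions are strongly convex with modulus $1/K$ and have bounded Hessians. Since $\nabla\bar\alpha^0(\theta_0)=0$, we have $|\nabla\bar\alpha^f(\theta_0)|\ge\delta\sqrt{\ell/T}$.

The minimizer of $\bar\alpha^f$ is either stationary or on the boundary of $\Theta$. In either case it is at least $\delta\sqrt{\ell/T}$ away from $\theta_0$, after decreasing $\delta$. Apply the same two-point argument to the minimizers. Strong convexity converts it into an excess cost of at least $\delta\ell/T$. □

*Proof of Theorem 6.1(c) and (d).* Here $\bar\alpha^0=\lambda(c)$ is constant, $V_\theta=c-\lambda(c)$, and $s_\theta$ is a constant $s>0$. The map

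$$h(\theta)=\sum_{x,u}\lambda(x)\mu_\theta(u|x)\psi_{\theta_0}(x,u)$$

has the Fisher matrix as its Jacobian at $\theta_0$. Hence $h(\Theta)$ contains a ball.

Let $\hat h(W)$ be the average of $\psi_{\theta_0}$ over the last $\ell-1$ pairs of $W$. In (6.2) these pairs are independent and identically distributed, whatever the initial law, so $\mathbf E|\hat h-h(\theta)|^2\le C/\ell$.

We can therefore choose $J\asymp\ell^{n/2}$ parameters $\theta_j$ and disjoint balls of radius $C/\sqrt\ell$ about the points $h(\theta_j)$, with the following property. If $A_j$ is the set of lists for which $\hat h$ lies in the $j$th ball, and $F_j(\theta)$ is its probability under $\theta$, then

$$F_j(\theta_j)\ge\tfrac12,\qquad\sum_jF_j(\theta)\le1\quad\text{for all }\theta.$$

Take $f_j=-t\mathbf 1_{A_j}$, where $\eta t=\sqrt{J/T}/250$. Again $t\to0$. By (6.2),

$$\bar\alpha^{f_j}(\theta)=\lambda(c)-\eta tsF_j(\theta),\qquad\min_\Theta\bar\alpha^{f_j}\le\lambda(c)-\eta ts/2.\tag{6.3}$$

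Since the $A_j$ are disjoint, Lemma 6.4a and Jensen's inequality give

$$\frac1J\sum_j\tfrac12\|\mathbf P^{f_j}-\mathbf P^0\|\le5\eta t\sqrt{T/J}=\frac1{50}.$$

For large $T$ we have $J\ge100$. Thus any nonnegative statistics $H_j$ with $\sum_jH_j\le1$ satisfy

$$\frac1J\sum_j\mathbf E^{f_j}[H_j]\le\frac1J+\frac1{50}\le0.03.\tag{6.4}$$

Take $H_j=F_j(\hat\theta)$. By (6.3), the excess cost averaged over $j$ is at least $0.47\,\eta ts$. This proves (c).

For (d), take $H_j=T^{-1}\sum_{\ell\le k<T}\mathbf 1_{A_j}(W_k)$. Given the observations through time $k$, the mean of $c(X_{k+1})$ is

$$\lambda(c)-\zeta_kts\mathbf 1_{A_j}(W_k)\ge\lambda(c)-6\eta ts\mathbf 1_{A_j}(W_k).$$

By (6.3) and (6.4), the regret averaged over $j$ is at least $0.32\,T\eta ts-C$. This is of order $\sqrt{JT}$. □

*Proof of Theorem 6.2.* Let $\mathcal K_i$ be the set of kernels for which the stated risk is at most $ia_T$ for every $T\ge i$. It suffices to show that each $\mathcal K_i$ is closed and has empty interior.

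The law of finitely many transitions is continuous in the kernel, in total variation. Each $\nabla\bar\alpha_k(\theta_0,x)$ is therefore continuous in the kernel, and by Lemma 4.1 so is $\nabla\bar\alpha(\theta_0)$. Truncating the loss shows that the risk is lower semicontinuous. Hence $\mathcal K_i$ is closed.

Every nonempty open subset of $\mathcal K$ contains a finite-resolution kernel at distance less than $\varepsilon$ from $\bar p$. By mixing in a small amount of $\bar p$, we may assume that the corresponding finite MDP has positive transition probabilities. Take this MDP as a new base model. The conditions on $\psi_{\theta_0}$ and $\bar c_{\theta_0}$ still hold, because they do not involve the kernel.

Apply Theorem 6.1(a) with a radius small enough to stay inside the given open set. For large $T$, it provides a kernel in that set with risk at least $\delta\sqrt{\log T/T}>ia_T$. Thus $\mathcal K_i$ has empty interior. □

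*Proof of Corollary 6.3.* Repeat the procedure $M=\lfloor T/\sqrt{\log T}\rfloor$ times. Return $\sum G_i/\sum D_i$, or $0$ if time runs out. For each kernel with the stated properties, the proof of Theorem 3.1(a) gives risk $O(M^{-1/2})$. This is $o(\sqrt{\log T/T})$, so Theorem 6.2 applies. □

It remains to check that the hypotheses of Theorem 6.1 can be met, and that the right column of the table is sharp.

**Example 6.4.** Let $\mathbb X^0=\mathbb U=\{-1,1\}^n$ and $\mu_\theta(u|x)=\prod_i(1+\theta_iu_i)/2$. For small $t$, first take

$$p_t(y|x,u)=\tfrac12\mathbf 1\{y=u\}+2^{-n-1}(1+ty_1),\qquad c(x,u)=x'u+x_1/4.$$

With $\mathbf e$ the first unit vector, the average cost is $(\theta+t\mathbf e)'(\theta+\mathbf e/4)/2$. At $t=0$ this is a base model for parts (a) and (b), with $\theta_0=-\mathbf e/8$ and $K>1$. Next take

$$p_t(y|x,u)=2^{-n}(1+tu_1y_1),\qquad c(x,u)=x_1.$$

The average cost is $t\theta_1$. At $t=0$ this is a base model for parts (c) and (d), with $\theta_0=0$.

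Both finite families satisfy Assumption 2.2, with $L=1$ at a chosen state $x^*$ and $L=2$ elsewhere. The relative entropy between the models $t$ and $-t$ is $O(t^2)$ per transition, whatever the actions. For $t=\delta/\sqrt T$ with $\delta$ small, the probability of any event thus differs by at most $1/4$ between them.

In the first family, both the gradients and the minimizers of the two models are at distance $t$. This gives the lower bounds $1/\sqrt T$ and $1/T$, up to constants. In the second family, the two models favor opposite signs of $\theta_1$ and of $u_1$. This gives excess cost of order $1/\sqrt T$ and regret of order $\sqrt T$.

## Appendix A. A result on hidden labels

The following lemma turns the unobserved label of Section 6.2 into part of an observed state. It is a version of the random naming device of [11, 17].

**Lemma A.1.** *Fix $T$, an admissible $f$, and $\delta>0$. There is a probability distribution on pairs consisting of a kernel in $\mathcal K$ and an initial state, with the following properties. Every kernel in its support has finite resolution and average cost $\bar\alpha^f$. For every algorithm, the resulting law of the observations and output is within $\delta$ of $\mathbf P^f$.*

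*Proof.* Partition $\{0,1\}^\kappa$ into classes, one for each label. Give the label $Z=0$ a fraction at least $1-\gamma$ of the strings. We can do this so that the size $m_\kappa$ of the smallest class tends to infinity with $\kappa$.

Each permutation $\varpi$ of $\{0,1\}^\kappa$ defines a kernel as follows. Apply $\varpi^{-1}$ to the first $\kappa$ bits of the state and read off the label. Make one transition of the labeled MDP. Draw a uniform *index* from the class of the new label, and use its image under $\varpi$ as the first $\kappa$ new bits. Draw the other bits fairly.

This kernel has average cost $\bar\alpha^f$. Its distance from $\bar p$ is at most $\|f\|_\infty+4\gamma<\varepsilon$. Indeed, the modification (6.1) contributes $\|f\|_\infty$, a successful coin contributes $2\gamma$, and restriction to the class of $Z=0$ contributes $2\gamma$.

Choose $\varpi$ uniformly, and start from a uniform index in the class of $Z=0$. We may reveal $\varpi$ as it is needed. At each time, draw the index and an independent uniform string. If neither has appeared before, declare the string to be the image of the index. Until the first repetition, the algorithm sees exactly what it sees under $\mathbf P^f$. A repetition by time $T$ has probability at most $(T+1)^2/m_\kappa$, which tends to zero as $\kappa\to\infty$. □
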